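# No Finite-Query Method Solves Every Equilibrium and Nonexpansive Semigroup Problem in $L^p[0,1]$, $1<p<\infty$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

Buong and Duong gave a strongly convergent method in Hilbert spaces for finding a solution of an equilibrium problem on one convex set that is fixed by a nonexpansive semigroup on another. We show that in $L^p[0,1]$, $1<p<\infty$, $p\ne2$, no method that reads finitely many orbit pieces of finite duration per step converges to a solution of every solvable problem, even weakly. Among separable, smooth, uniformly convex spaces $X$ isometric to $\ell^p(X)$, such a method exists exactly when $X$ satisfies Opial's condition. Among all smooth, uniformly convex spaces, the iteration of Buong and Duong, written with metric projections, always converges to a solution exactly in Hilbert spaces and Radon planes.

## 1. Introduction

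Let $X$ be a real Banach space, assumed throughout to be smooth and uniformly convex, and let $J:X\to X^*$ be its normalized duality mapping. For a nonempty closed convex set $C$, the nearest point $u=P_Cx$ is characterized by
$$u\in C,\qquad \langle y-u,J(u-x)\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
We write $F(W)$ for the fixed point set of a mapping $W$.

Let $C_1,C_2\subset X$ be nonempty, closed, and convex. A nonexpansive semigroup on $C_2$ is a family of nonexpansive mappings $T(s):C_2\to C_2$, $s\ge0$, such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit is continuous on $(0,\infty)$. Its common fixed points form a closed convex set $\mathcal F$.

Let $G:C_1\times C_1\to\mathbb R$ satisfy the usual conditions:

- (A1) $G(u,u)=0$,
- (A2) $G(u,y)+G(y,u)\le0$,
- (A3) $G(u,\cdot)$ is convex and lower semicontinuous,
- (A4) $\limsup_{t\downarrow0}G((1-t)u+tz,y)\le G(u,y)$.

Put $\mathrm{EP}(G)=\{u\in C_1:G(u,y)\ge0\ \forall y\in C_1\}$. We consider the problem of finding a point of
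$$\Omega=\mathrm{EP}(G)\cap\mathcal F.\tag{1.2}$$

When $C_1=C_2$ and $G=0$, we have $\Omega=\mathcal F$. Chen and Song [1] solved this case by applying Moudafi's viscosity method [2] to the means
$$T_kx=\frac1{s_k}\int_0^{s_k}T(s)x\,ds.\tag{1.3}$$
Their theorem holds in uniformly convex spaces with a uniformly Gâteaux differentiable norm, and so in every $L^p$, $1<p<\infty$.

In Hilbert spaces, S. Takahashi and W. Takahashi [3] treated an equilibrium problem together with one nonexpansive mapping. Buong and Duong [4] solved (1.2) with two different sets. Their iteration is the case $J=I$ of
$$\begin{gathered}u_k\in C_1,\qquad G(u_k,y)+\frac1{r_k}\langle y-u_k,J(u_k-x_k)\rangle\ge0\quad\forall y\in C_1,\\ x_{k+1}=\mu_kf(u_k)+\beta_kx_k+\gamma_kT_kP_{C_2}u_k.\end{gathered}\tag{1.4}$$
Here $x_1\in X$, and $f:X\to X$ is a contraction with constant $a<1$. The parameters $\mu_k,\beta_k,\gamma_k\in(0,1)$ and $r_k,s_k>0$ satisfy

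- (i) $\mu_k+\beta_k+\gamma_k=1$,
- (ii) $\mu_k\to0$ and $\sum\mu_k=\infty$,
- (iii) $0<\liminf\beta_k\le\limsup\beta_k<1$,
- (iv) $s_k\to\infty$ and $\sup|s_{k+1}-s_k|<\infty$,
- (v) $\liminf r_k>0$ and $r_{k+1}-r_k\to0$.

**Theorem 1.1** (see [4]). *If $X$ is a Hilbert space and $\Omega\neq\emptyset$, then both sequences in (1.4) converge strongly to the point $z^*=P_\Omega f(z^*)$.*

Within Hilbert spaces, sharp parameter conditions for a related iteration were recently found by Sulaver [5]. Extensions to Banach spaces commonly change the problem or the information used. Takahashi and Zembayashi [6] replace nonexpansive mappings by relatively nonexpansive ones. Matsushita and Takahashi [7] keep a nonexpansive mapping $W$, but each of their steps uses a whole set $\overline{\mathrm{co}}\{z:\|z-Wz\|\le\varepsilon\}$.

Some obstacles are classical. In dimension at least three, only Hilbert spaces have all their metric projections nonexpansive (Phelps [8]), and von Neumann's alternating projection theorem fails in the other spaces (Stiles [9]). These results concern particular operators. They leave open whether a different method solves (1.2) in $L^p$. To answer this question we use a wide notion of method.

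**Definition 1.2.** Fix $X,C_1,C_2,G$. A *method* is a deterministic rule that acts as follows at each step $k=1,2,\dots$. From the previous answers it chooses $q_k\in C_2$ and $t_k\in(0,\infty)$. It receives as answer the orbit piece $y_k(t)=T(t)q_k$, $0\le t\le t_k$. It then outputs a point $x_k\in X$ determined by $y_1,\dots,y_k$.

A method knows $C_1$, $C_2$, and $G$ completely, and its memory and computations are unrestricted. A procedure that reads any finite number of orbit pieces per iteration takes this form if it repeats its current iterate after each reading. Thus (1.4) is a method, as are explicit Mann, Halpern, inertial, and hybrid half-space iterations built from values or integral means of the semigroup.

The space $X$ satisfies *Opial's condition* [10] if $z_n\rightharpoonup z\neq y$ implies $\limsup\|z_n-z\|<\limsup\|z_n-y\|$. For $1<p<\infty$, this holds in $\ell^p$, but it holds in $L^p[0,1]$ only when $p=2$.

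In this paper we prove that, in $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, every method fails on some solvable problem with
$$C_1=\Big\{x:\int_0^1x=0\Big\},\qquad G=0,\qquad C_2=L^p[0,1].\tag{1.5}$$
So a fixed point of the semigroup can always be approximated, by [1], while a fixed point satisfying one known linear equation cannot. This is a case of Theorem 2.8. Theorem 2.9 gives a convergent method in separable spaces with Opial's condition, and Theorem 2.10 determines the spaces in which (1.4) itself works.

Our examples start from Opial's periodic functions [10]. Choosing the problem while the method runs is the resisting oracle idea of Nemirovsky and Yudin [11], and forcing infinitely many changes of answer is familiar from Gold's limiting recursion [12]. The new ingredient is a family of nonexpansive mappings whose fixed point sets reach a given hyperplane along directions that can be hidden from any finite number of queries. The positive results adapt the shrinking sets of [13] and a subsequence argument in the spirit of Maingé [14].

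## 2. Main Results

We first collect the tools. Orthogonality in $X$ is *symmetric* if $\langle y,Jx\rangle=0$ implies $\langle x,Jy\rangle=0$. A two-dimensional space with this property is a *Radon plane*. Such a plane need not be Euclidean.

**Lemma 2.1** (see [15]). *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$, and $\limsup c_k\le0$. Then $a_k\to0$.*

**Lemma 2.2** (see [16]). *Let $\dim X\ge3$. If orthogonality is symmetric, or if every closed hyperplane through $0$ is the range of a linear projection of norm one, then $X$ is a Hilbert space.*

**Lemma 2.3** (see [17]). *Every nonempty closed convex subset of a real normed plane is the range of a nonexpansive retraction of that plane.*

**Lemma 2.4.** *For $r>0$ and $x\in X$, exactly one point $u=S_rx\in C_1$ satisfies $G(u,y)+r^{-1}\langle y-u,J(u-x)\rangle\ge0$ for all $y\in C_1$. The set $\mathrm{EP}(G)$ is closed and convex. Moreover,*

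(a) *$\langle z-S_rx,J(S_rx-x)\rangle\ge0$ for all $z\in\mathrm{EP}(G)$;*

(b) *if $\inf r_n>0$, $q_n\to z$, and $S_{r_n}q_n\to z$, then $z\in\mathrm{EP}(G)$.*

*Proof.* These facts are standard. After translating $x$ to $0$, existence is the result of Blum and Oettli [18]; see also [6]. Uniqueness follows from (A2) and the strict monotonicity of $J$.

A point $z\in C_1$ lies in $\mathrm{EP}(G)$ if and only if $G(y,z)\le0$ for all $y\in C_1$. Necessity follows from (A2). For sufficiency, put $y_t=(1-t)z+ty$. Then $0=G(y_t,y_t)\le tG(y_t,y)$, and (A4) applies. This description gives closedness, convexity, and (a).

For (b), put $u_n=S_{r_n}q_n$. Then $G(y,u_n)\le r_n^{-1}\langle y-u_n,J(u_n-q_n)\rangle\to0$, so $G(y,z)\le0$ by (A3). □

**Lemma 2.5.** *Let $W:X\to X$ be nonexpansive. The solutions of $y'=Wy-y$ define a nonexpansive semigroup $T_W$ on $X$, with orbits continuous on $[0,\infty)$ and with $\mathcal F=F(W)$.*

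*Proof.* The vector field is Lipschitz, so solutions exist globally and are unique. For two solutions, $d(t)=e^t\|y(t)-\tilde y(t)\|$ satisfies $d(t)\le d(0)+\int_0^td(s)\,ds$. Gronwall's inequality gives nonexpansiveness. The constant solutions are the fixed points of $W$. □

The next lemma supplies the hidden directions.

**Lemma 2.6.** *Suppose that $X$ is separable and fails Opial's condition. There are unit vectors $v_m$ and a functional $g\in X^*$ such that $g(v_m)\ge1$ for all $m$ and, for each $y\in X$ and $\eta\in(0,1]$,*
$$\min_{\eta\le\tau\le1}\|\tau y-v_m\|\ge1\quad\text{for all large }m.\tag{2.1}$$
*If $X=L^p[0,1]$, $p\ne2$, then $g$ can be taken to be a positive multiple of the integral.*

*Proof.* For $y=0$, (2.1) is trivial. For $y\ne0$, it suffices to arrange that
$$\lim_{m\to\infty}\|y-v_m\|>1\quad\forall y\ne0.\tag{2.2}$$
Indeed, the functions $\|\cdot-v_m\|$ are 1-Lipschitz, so they then converge uniformly on the compact segment $[\eta y,y]$ to a continuous function greater than $1$.

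Take $z_m\rightharpoonup z$ and $y_0\ne z$ violating Opial's condition. By separability, we may pass to a subsequence for which $R(y)=\lim\|z_m-y\|$ exists for all $y$ and $R(y_0)\le R(z)$. By uniform convexity, $R$ has a unique minimizer $c$, the asymptotic center [19]. Hence $c\ne z$ and $R(c)\ge\|z-c\|>0$.

Discarding finitely many terms, put $v_m=(z_m-c)/\|z_m-c\|$. Then
$$\lim\|y-v_m\|=\frac{R(c+R(c)y)}{R(c)},$$
which gives (2.2). The weak limit $(z-c)/R(c)$ of $v_m$ is nonzero. Choose $g$ equal to $2$ at this point and discard finitely many further terms.

In $L^p[0,1]$, consider the 1-periodic function equal to $2^{1/(p-1)}$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. Its integral is nonzero because $p\ne2$. Let $v$ be its multiple with norm one and positive integral. Since $\int_0^1|v|^{p-2}v=0$, the strictly convex function $\xi\mapsto\int_0^1|\xi-v|^p$ attains its minimum $1$ only at $\xi=0$.

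Put $v_m(t)=v(mt)$ and $g(y)=\int y\big/\int v$. Then $\|v_m\|=g(v_m)=1$, and
$$\|y-v_m\|^p\longrightarrow\int_0^1\!\!\int_0^1|y(t)-v(\tau)|^p\,d\tau\,dt.$$
This holds for step functions $y$ by periodicity, and for all $y$ by density. It gives (2.2). □

With these vectors, define
$$\rho_m(y)=\max\{0,\,1-\|y-v_m\|\}.\tag{2.3}$$
This function is 1-Lipschitz, takes values in $[0,1]$, and satisfies $\rho_m(hv_m)=h$ for $0\le h\le1$. One hidden direction already excludes every uniform rate.

**Theorem 2.7.** *Suppose that $X$ is separable and fails Opial's condition. There are a closed affine hyperplane $C_1$ and $\delta>0$ with the following property, for $G=0$ and $C_2=X$. For every method and every $N$, there is a nonexpansive semigroup for which $\Omega$ is one point of the unit ball and*
$$\operatorname{dist}(x_k,C_1)+\|x_k-T(1)x_k\|\ge\delta,\qquad 1\le k\le N.\tag{2.4}$$

*Proof.* Put $C_1=\{g=1\}$ and $\delta=1/(2\|g\|)$. The mapping $W_my=\rho_m(y)v_m$ is nonexpansive. Its fixed point set is the segment $[0,v_m]$, which meets $C_1$ in one point.

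Run $N$ steps of the method on the semigroup $e^{-t}I$. By (2.1), for large $m$ the mapping $W_m$ vanishes on all $N$ answers and on the arcs $\{e^{-t}x_k:0\le t\le1\}$, $k\le N$. These arcs are therefore also orbit pieces of $T_{W_m}$. Hence the method has the same first $N$ outputs for $T_{W_m}$, and
$$\|x_k-T_{W_m}(1)x_k\|=(1-e^{-1})\|x_k\|\ge\tfrac12\|x_k\|.$$
Since $\operatorname{dist}(x_k,C_1)+\|x_k\|\ge\operatorname{dist}(0,C_1)=2\delta$, we obtain (2.4). □

The semigroup in Theorem 2.7 depends on $N$. Our main result produces one semigroup on which the whole sequence fails.

**Theorem 2.8.** *Suppose that $X$ is separable, fails Opial's condition, and is linearly isometric to $\ell^p(X)$ for some $1<p<\infty$. There is a closed affine hyperplane $C_1$ with the following property, for $G=0$ and $C_2=X$. For every method there is a nonexpansive $W:X\to X$ such that, for the semigroup $T_W$,*

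(a) *$\mathcal F$ is compact and $\Omega$ is a point or a segment;*

(b) *the outputs $x_k$ do not converge weakly to a point of $\Omega$.*

*Proof.* Write $X=\ell^p(Y)$, where $Y$ is a copy of $X$, and denote the coordinates of $x$ by $x(0),x(1),\dots\in Y$. Take $v_m,g,\rho_m$ for $Y$ from Lemma 2.6 and (2.3).

First, we define the hyperplane. Put
$$\omega_j=2^{-(j+1)(1-1/p)},\qquad \varphi(x)=\sum_{j\ge0}\omega_jg(x(j)).$$
By Hölder's inequality, $\varphi\in X^*$. Choose numbers $0<c_j\le2^{-j}\omega_j$, $j\ge1$, whose sums over even and over odd indices have the same value $b$. Set
$$C_1=\{x\in X:\varphi(x)=b\}.\tag{2.5}$$
Fix a unit vector $w\in\ker g$, and put
$$\lambda(x)=\langle x(0),Jw\rangle,\qquad \bar\lambda(x)=\min\{1,\max\{0,\lambda(x)\}\}.$$

Next, we construct a family of mappings. Let $\psi_j(\sigma)=\sigma$ for even $j$ and $\psi_j(\sigma)=1-\sigma$ for odd $j$. For $j,m\ge1$, put $l_{jm}=c_j/(\omega_jg(v_m))\le2^{-j}$ and consider the triangle
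$$\Delta_{jm}=\{(\sigma,h):0\le\sigma\le1,\ 0\le h\le l_{jm}\psi_j(\sigma)\}.$$
Give $\mathbb R^2$ the $\ell^p$ norm. By Lemma 2.3, there is a nonexpansive retraction $\Pi_{jm}$ of this plane onto $\Delta_{jm}$.

Let $W_{jm}x$ be obtained from $x$ by the replacement
$$(x(0),x(j))\longmapsto(\sigma w,hv_m),\qquad(\sigma,h)=\Pi_{jm}\big(\bar\lambda(x),\rho_m(x(j))\big),\tag{2.6}$$
with the other coordinates unchanged. Define $W_{j\infty}$ in the same way by $(x(0),x(j))\mapsto(\bar\lambda(x)w,0)$.

These mappings are nonexpansive, because $\bar\lambda$ is a 1-Lipschitz function of $x(0)$, $\rho_m$ is 1-Lipschitz, and $(\sigma,h)\mapsto(\sigma w,hv_m)$ is an isometry. A point $x$ is fixed by $W_{jm}$ exactly when $(x(0),x(j))=(\sigma w,hv_m)$ for some $(\sigma,h)\in\Delta_{jm}$. It is fixed by $W_{j\infty}$ exactly when $x(0)\in[0,w]$ and $x(j)=0$. Since $[0,1]\times\{0\}\subset\Delta_{jm}$, we also have
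$$\|x(j)-v_m\|\ge1\quad\Longrightarrow\quad W_{jm}x=W_{j\infty}x.\tag{2.7}$$

For a sequence $\alpha=(\alpha_j)_{j\ge1}$ in $\mathbb N\cup\{\infty\}$, define the nonexpansive mapping
$$W_\alpha=\sum_{j\ge1}2^{-j}W_{j\alpha_j}.$$
Call the index $j$ *open* if $\alpha_j<\infty$, and *closed* otherwise. If $j$ is closed, then $(W_\alpha x)(j)=(1-2^{-j})x(j)$. Hence every orbit $y$ of $T_{W_\alpha}$ satisfies
$$y(t)(j)=\exp(-2^{-j}t)\,y(0)(j)\quad\text{for closed }j.\tag{2.8}$$

Now we compute the solution set. All the $W_{j\alpha_j}$ fix $0$, so $\|W_{j\alpha_j}x\|\le\|x\|$. By strict convexity, $W_\alpha x=x$ forces $W_{j\alpha_j}x=x$ for all $j$; this is Bruck's argument [20]. Therefore $F(W_\alpha)$ consists of the points with
$$x(0)=\sigma w,\qquad x(j)=h_jv_{\alpha_j}\ \ (j\text{ open}),\qquad x(j)=0\ \ (j\text{ closed}),$$
where $0\le\sigma\le1$ and $0\le h_j\le l_{j\alpha_j}\psi_j(\sigma)$. Since $h_j\le2^{-j}$, all these sequences belong to $X$ and form a compact set.

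Let $A$ and $B$ be the sums of $c_j$ over the open even and the open odd indices, respectively. On $F(W_\alpha)$,
$$\varphi(x)=\sum_{j\text{ open}}\omega_jg(v_{\alpha_j})h_j\le\sigma A+(1-\sigma)B\le b.\tag{2.9}$$
The first inequality is an equality exactly when every $h_j$ is maximal. We obtain three cases.

- (E) If all even indices are open and some odd index is closed, then $\Omega$ is one point, at which $\lambda=1$.
- (O) If all odd indices are open and some even index is closed, then $\Omega$ is one point, at which $\lambda=0$.
- (EO) If all indices are open, then $\Omega$ is a segment.

It remains to choose $\alpha$ against the given method. We start with the sequence $\alpha^0$ in which all indices are closed, and with the *current parity* even. At step $k\ge1$ we do the following.

1. Answer the query $(q_k,t_k)$ with the orbit piece $y_k$ of $T_{W_{\alpha^{k-1}}}$, and read the output $x_k$.
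2. Change the current parity if it is even and $\lambda(x_k)>2/3$, or if it is odd and $\lambda(x_k)<1/3$.
3. Let $j$ be the least closed index of the current parity. Choose $m$ so that
$$\|y_i(t)(j)-v_m\|\ge1\qquad(1\le i\le k,\ 0\le t\le t_i).\tag{2.10}$$
Obtain $\alpha^k$ from $\alpha^{k-1}$ by setting its $j$th entry equal to $m$.

The index $j$ was closed in $\alpha^0,\dots,\alpha^{k-1}$, so (2.8) and (2.1) show that (2.10) holds for all large $m$. Each entry changes at most once. Let $\alpha$ be the entrywise limit of $\alpha^k$, and put $W=W_\alpha$.

We check that all the answers are correct for $T_W$. Fix $i$. Every index at which $\alpha$ differs from $\alpha^{i-1}$ was opened at a step $k\ge i$. By (2.10) and (2.7),
$$Wy_i(t)=W_{\alpha^{i-1}}y_i(t),\qquad0\le t\le t_i.$$
So $y_i$ solves $y'=Wy-y$, and by uniqueness it is the orbit piece of $T_W$ starting at $q_i$. By induction on $k$, the method applied to $T_W$ produces exactly the outputs $x_k$ above.

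If the parity is eventually even, then (E) holds, while $\lambda(x_k)\le2/3$ for all large $k$. If it is eventually odd, then (O) holds, while $\lambda(x_k)\ge1/3$ for all large $k$. If it changes infinitely often, then (EO) holds, and each of the inequalities $\lambda(x_k)>2/3$ and $\lambda(x_k)<1/3$ occurs infinitely often. Since $\lambda\in X^*$, assertions (a) and (b) hold in all three cases. □

Under Opial's condition, one resolvent value, one projection, and one semigroup value per step give enough information. Let $X$ be separable, and fix a dense sequence $(q_k,t_k)$ in $X\times(0,\infty)$. Put $K_0=C_2$ and
$$\begin{gathered}u_k=S_1q_k,\qquad w_k=P_{C_2}q_k,\\ K_k=\{z\in K_{k-1}:\langle z-u_k,J(u_k-q_k)\rangle\ge0,\ \|T(t_k)w_k-z\|\le\|w_k-z\|\},\\ x_k\in K_k,\qquad\|x_k\|\le\inf_{z\in K_k}\|z\|+\frac1k.\end{gathered}\tag{2.11}$$
The sets $K_k$ need not be convex, and we make no claim about the cost of choosing $x_k$.

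**Theorem 2.9.** *If $X$ is separable and satisfies Opial's condition, and $\Omega\ne\emptyset$, then the sequence $\{x_k\}$ in (2.11) converges strongly to $z^*=P_\Omega0$.*

*Proof.* By Lemma 2.4(a) and nonexpansiveness, $\Omega\subset K_k$. Thus $x_k$ exists and $\limsup\|x_k\|\le\|z^*\|$. Let $x_{k_n}\rightharpoonup z$. Then $z\in C_2$. Put $R(y)=\limsup_n\|x_{k_n}-y\|$. Since the sets $K_k$ decrease, for every $i$ we have
$$\langle z-u_i,J(u_i-q_i)\rangle\ge0,\qquad R(T(t_i)w_i)\le R(w_i).\tag{2.12}$$
The first inequality gives $\|u_i-q_i\|\le\|z-q_i\|$. Also $\|w_i-q_i\|\le\|z-q_i\|$.

Fix $t>0$ and choose indices along which $(q_i,t_i)\to(z,t)$. Then $u_i\to z$, so $z\in\mathrm{EP}(G)$ by Lemma 2.4(b). Moreover, $w_i\to z$ and $T(t_i)w_i\to T(t)z$. As $R$ is continuous, (2.12) gives $R(T(t)z)\le R(z)$. Opial's condition yields $T(t)z=z$.

Hence $z\in\Omega$ and $\|z\|\le\|z^*\|$, so $z=z^*$. It follows that $x_k\rightharpoonup z^*$ and $\|x_k\|\to\|z^*\|$. Uniform convexity gives strong convergence. □

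For the iteration (1.4) itself, Opial's condition is not enough.

**Theorem 2.10.** *Fix parameters satisfying (i)–(v). The sequence $\{x_k\}$ in (1.4) converges strongly to a point of $\Omega$ for all data with $\Omega\neq\emptyset$, all contractions $f$, and all $x_1$, if and only if $X$ is a Hilbert space or a Radon plane.*

*Proof.* Suppose that $X$ is neither. By Lemma 2.2, there are unit vectors $v,w$ with $\langle v,Jw\rangle=0\ne\langle w,Jv\rangle$. Take
$$C_1=\ker Jv,\quad G=0,\quad C_2=X,\quad f\equiv w,\quad T(s)x=e^{-s}x+(1-e^{-s})\langle x,Jw\rangle w.$$
This is a nonexpansive semigroup with $\mathcal F=\mathbb Rw$, so $\Omega=\{0\}$. By (1.1), $u_k=x_k-\langle x_k,Jv\rangle v$. Both this projection and the semigroup preserve the functional $Jw$. Thus $\xi_k=\langle x_k,Jw\rangle$ satisfies $\xi_{k+1}=\mu_k+(1-\mu_k)\xi_k$. Hence $\xi_k\to1$, and no subsequence of $\{x_k\}$ converges weakly to the solution.

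For the converse, by Theorem 1.1 we need only consider a Radon plane. For $x\ne0$, the continuous function $y\mapsto\langle x,Jy\rangle$ vanishes exactly on the line $\ker Jx$. It is positive at $x$ and negative at $-x$. Therefore $\langle x,Jy\rangle$ and $\langle y,Jx\rangle$ always have the same sign. It follows that
$$\langle z-u,J(u-x)\rangle\ge0\ \Longrightarrow\ \|u-z\|\le\|x-z\|,\ \text{with equality only if }u=x.\tag{2.13}$$
Indeed, the hypothesis gives $\langle u-x,J(z-u)\rangle\ge0$, that is, $\|z-u\|^2\le\langle z-x,J(z-u)\rangle$. The equality case follows from strict convexity.

Fix $z_0\in\Omega$. By (1.1) and (2.13), the continuous mapping $P_\Omega f$ preserves the compact convex set
$$\{z\in\Omega:\|z-z_0\|\le\|f(z_0)-z_0\|/(1-a)\}.$$
By Brouwer's theorem it has a fixed point $z^*$. From (1.1) and the agreement of signs,
$$\langle f(z^*)-z^*,J(z-z^*)\rangle\le0\quad\forall z\in\Omega.\tag{2.14}$$

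Put $w_k=P_{C_2}u_k$ and $y_k=T_kw_k$. By Lemma 2.4(a), (1.1), and (2.13),
$$\|y_k-z^*\|\le\|w_k-z^*\|\le\|u_k-z^*\|\le\|x_k-z^*\|.\tag{2.15}$$
Hence $\|x_{k+1}-z^*\|\le(1-(1-a)\mu_k)\|x_k-z^*\|+\mu_k\|f(z^*)-z^*\|$, and all four sequences are bounded. Define
$$d_k=\|x_k-z^*\|^2-\Big\|\frac{\beta_kx_k+\gamma_ky_k}{1-\mu_k}-z^*\Big\|^2\ge0,$$
$$\theta_k=2\langle f(z^*)-z^*,J(x_{k+1}-z^*)\rangle-\frac{1-\mu_k}{\mu_k}d_k.$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$, with $y=\mu_k(f(z^*)-z^*)$, and the convexity of $\|\cdot\|^2$ give
$$\|x_{k+1}-z^*\|^2\le\big(1-(1-a^2)\mu_k\big)\|x_k-z^*\|^2+\mu_k\theta_k.$$
By Lemma 2.1, it suffices to show that $\limsup\theta_k\le0$.

Suppose that $\theta_k\ge\eta>0$ along a subsequence. Then $d_k\to0$ along it. Passing to a further subsequence, let $x_k,u_k,w_k,y_k,\beta_k$ converge to $x,u,w,y,\beta$, where $0<\beta<1$. Then $\|\beta x+(1-\beta)y-z^*\|=\|x-z^*\|$, so $y=x$ by (2.15) and strict convexity. All four norms in (2.15) therefore have the same limit. The hypothesis of (2.13) passes to limits, so $x=u=w$. In particular, $x\in C_2$, and $x\in\mathrm{EP}(G)$ by Lemma 2.4(b).

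We show that $x\in\mathcal F$. Since $\|T_kx-y_k\|\le\|x-w_k\|$, we have $T_kx\to x$ along the subsequence. The orbit of $x$ lies in the compact ball $D$ with center $z^*$ and radius $\|x-z^*\|$. On $D$, the function $z\mapsto\langle x-z,J(x-z^*)\rangle$ is nonnegative and vanishes only at $x$. So for each $\varepsilon>0$ there is $M$ with
$$\|x-z\|\le\varepsilon+M\langle x-z,J(x-z^*)\rangle\quad\forall z\in D.$$
Putting $z=T(s)x$ and averaging, we obtain $s_k^{-1}\int_0^{s_k}\|x-T(s)x\|\,ds\to0$. For fixed $h>0$, average the inequality
$$\|x-T(h)x\|\le\|x-T(s+h)x\|+\|T(s)x-x\|$$
over $0\le s\le s_k$. Since the orbit is bounded and $s_k\to\infty$, we get $T(h)x=x$.

Thus $x\in\Omega$. Along the subsequence $x_{k+1}\to x$, so (2.14) contradicts $\theta_k\ge\eta$. □

*Remarks.* (a) Theorem 2.8 gives the result announced in the introduction.

**Corollary 2.11.** *Let $X=L^p[0,1]$, $1<p<\infty$, $p\ne2$, with the data (1.5). For every method there is a nonexpansive semigroup, continuous on $[0,\infty)$, for which $\Omega\ne\emptyset$ but the outputs do not converge weakly to a point of $\Omega$.*

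*Proof.* Split $[0,1)$ into intervals $I_j$ of length $2^{-j-1}$, $j\ge0$, with left endpoints $a_j$. The formula $x(j)(\tau)=|I_j|^{1/p}x(a_j+|I_j|\tau)$ identifies $L^p$ isometrically with $\ell^p(L^p)$, and $\int_0^1x=\sum_j\omega_j\int_0^1x(j)$. By the last part of Lemma 2.6, $\varphi$ can be taken to be a positive multiple of the integral. So (2.5) is a translate of the hyperplane in (1.5). Conjugate the semigroups and methods by this translation. □

(b) Theorems 2.8 and 2.9 together give an exact criterion.

**Corollary 2.12.** *Let $X$ be separable and linearly isometric to $\ell^p(X)$, $1<p<\infty$. Then $X$ satisfies Opial's condition if and only if every triple $(C_1,C_2,G)$ admits a method that converges to a point of $\Omega$ whenever $\Omega\ne\emptyset$. Here convergence may be taken either weak or strong.*

Thus, for $p\neq2$, the iteration (1.4) fails in both $\ell^p$ and $L^p[0,1]$, and it can be replaced by a convergent method only in the first of these spaces. We do not know whether Corollary 2.12 holds without the isometry assumption.

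(c) An orbit piece of $T_W$ starting at $q$ determines $Wq=q+y'(0)$. So Theorem 2.8 also excludes methods that evaluate a single nonexpansive mapping at finitely many points per step. Moreover, (2.5) is the equilibrium set of $G(u,y)=|\varphi(y)-b|-|\varphi(u)-b|$ on $X\times X$. Hence the problem of [3], and of [4, Corollary 2.10], has no such method in $L^p[0,1]$, $p\ne2$. By (2.9), the same is true of maximizing a given linear functional over a compact fixed point set.

(d) If $\dim X\ge3$ and $X$ is not a Hilbert space, no other fixed choice of projection repairs (1.4). By Lemma 2.2, some closed hyperplane $C_1\ni0$ admits no linear projection of norm one. Let $R:X\to C_1$ be any mapping, for example a Bregman projection, and use $u_k=Rx_k$ with $G=0$ and $C_2=X$.

Take $x\notin C_1$ and $v=x-Rx$. The linear projection onto $C_1$ along $v$ has norm greater than one. So on some line parallel to $v$, the point of least norm lies outside $C_1$. Normalizing it gives a unit vector $w\notin C_1$ with $\langle v,Jw\rangle=0$.

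Put $T(s)y=x+\langle y-x,Jw\rangle w$ for all $s>0$. This is a nonexpansive semigroup in the sense of Section 1 and of [4], although it is not continuous at $s=0$. Its fixed line $x+\mathbb Rw$ meets $C_1$, and $T_kRx=x$. With $f\equiv x$ and $x_1=x$, we get $x_k=x\notin\Omega$ for every $k$.
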